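# Learning Strong Halo Effects from Nearly Linear Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The Low-Rank Halo MNL of Ko and Li (2023) models choice among $m$ products with a single linear attention head, and is meant to be learnable from roughly $m$ transactions rather than $m^2$. The existing theory shows only that a good local optimum exists, with constants that depend on how unequal the choice probabilities are. With bounded halo effects and large assortments, these probabilities can differ by factors of $e^{\Theta(\sqrt m)}$.

We give a global guarantee in this regime. For any fixed rank, entry bound and accuracy, a polynomial-time algorithm learns every such model from $O(m\log m)$ transactions, provided products are offered independently. It needs no incoherence, spectral gap, initialization, or lower bound on choice probabilities. We also show, under a standard noisy-parity assumption, that the weaker pairwise condition of Ko and Li allows no efficient guarantee with $m\cdot\mathrm{poly}(r,\log m)$ transactions, where $r$ is the rank.

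## 1. Introduction

Suppose a retailer has a catalogue of $m$ products, about half of which are available to any given customer. Each available product makes every other product a little more or less attractive. From its sales records, the retailer wants to predict what the next customer will buy. There are $m^2$ pairwise effects, too many to estimate individually, so Ko and Li (2023) represent them by an attention head of small dimension $r$.

Two obstacles stand between this parameter count and a learning guarantee. The first is computational. The likelihood is nonconvex, and knowing that it has a good local maximum does not tell us how to find one.

The second is that halo effects add up. Effects of constant size give utilities of order $\sqrt m$. Choices can then be nearly deterministic, and a few changes to the assortment can change the winner. Prediction may require some directions of the head to relative precision $m^{-1/2}$, while other directions matter too rarely to be estimated. The usual analyses rely on a lower bound on the curvature of the likelihood, and that bound is exponentially small here. We call this the *strong halo* regime.

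This paper addresses both obstacles.

1. *A Global Guarantee:* For fixed rank and independently offered products, every model with bounded halo effects is learnable in polynomial time from $O(m\log m)$ transactions (Theorem 1). This is optimal up to the logarithm, since the plain MNL needs $\Omega(m)$.
2. *A Substitute for Curvature:* We show that an estimate of the head can be improved by regressing the assortment on the choice, unless it already supports accurate prediction (Propositions 3 and 4). The argument uses volumes of convex sets and does not depend on the scale of the utilities.
3. *A Computational Limit:* Under only the pairwise condition of Ko and Li, efficient learners need $m^{7/6-o(1)}$ transactions at rank $O(\log^2m)$, assuming sparse noisy parities are hard (Theorem 2).

**Table 1: Guarantees for low-rank halo models.**

| Work | Near-linear data | Polynomial time | Strong halos |
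|---|:-:|:-:|:-:|
| Seshadri et al. (2019) | ✗ | ✓ | ✗ |
| Ko and Li (2023) | ✓ | ✗ | ✗ |
| Theorem 1 (fixed rank) | ✓ | ✓ | ✓ |

## 2. Related Work

Logit models with pairwise context effects include the Halo MNL (Maragheh et al., 2018) and the context-dependent model of Seshadri et al. (2019). Zhang et al. (2026) model higher-order effects with neural networks.

### 2.1 Relation to Low-Rank Choice Models

Seshadri et al. define a low-rank variant, prove a rate for the full model, and leave a rank-dependent rate open. Ko and Li obtain a nearby local maximum from $O(rm\log m)$ transactions. Their proof treats independent offers and uniform choice probabilities, and lets constants depend on the ratio of the extreme probabilities. Kallus and Udell (2020) and Negahban et al. (2018) analyze nuclear-norm estimators for low-rank customer-by-product utilities, which they assume bounded.

### 2.2 Relation to Attention and Multi-Index Learning

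The attention learners of Chen and Li (2025) and Bhattamishra et al. (2026) observe real-valued outputs. We observe one choice per input.

Our algorithm descends from sliced inverse regression (Li, 1991) and its iterated form (Diakonikolas et al., 2025). The latter concerns Gaussian inputs and pays for the complexity of the link function. Our link has $m$ outcomes and sharpens as $m$ grows. Our inputs are also discrete, and they determine which outcomes are possible.

We use several classical tools: Fourier small-ball bounds (Halász, 1977), the information inequality of Russo and Zou (2016), barycentric spanners (Awerbuch and Kleinberg, 2004), and minimum-distance selection (Devroye and Lugosi, 2001). Theorem 2 uses the finite-pool argument of Daniely et al. (2013). Its batching of rare errors is inspired by Jain et al. (2021).

## 3. Choice Models and Prediction Error

An assortment is a vector $a\in\{0,1\}^m$. The **Low-Rank Halo MNL** chooses product $i$ with probability
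$$p^*(a)_i=\frac{a_i\exp((Ha)_i)}{\sum_ja_j\exp((Ha)_j)},\qquad H=\mathrm{diag}(\alpha)+W .$$
Write $H\in\mathcal H(r,B)$ if $\mathrm{rank}(W)\le r$ and all $|W_{ij}|\le B$. The vector $\alpha$ is unrestricted. The data are independent transactions $(a,y)$ with $y\sim p^*(a)$. We consider two kinds of assortment distribution, for $0<\rho<1/2$.

1. **$\rho$-independent:** the $a_l$ are independent, with unknown means $\mu_l\in[\rho,1-\rho]$.
2. **$\rho$-pairwise** (Ko and Li): $\mathbb P(a_l=1)$ and $\mathbb P(a_l=1\mid a_{l'}=1)$ lie in $[\rho,1-\rho]$ for all $l\ne l'$.

The matrix $H$ is not identifiable, so we measure an estimate by
$$\mathrm{err}(\hat p)=\mathbb E_a\|\hat p(a)-p^*(a)\|_1 .$$

Let $|\cdot|$ be the Euclidean norm and $\mathbb B$ the unit ball of $\mathbb R^r$. Expressing the rows of $W$ in a maximum-volume basis of rows gives $W=UV^\top$, with rows $|u_i|\le1$ and $|v_l|\le\beta:=rB$.

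We use the following properties of the logit. With the available set fixed, each log choice probability is concave and $2$-Lipschitz in the *context* $V^\top a$. Also, the choice is the first available product in a ranking by utility plus independent Gumbel noise. If nothing is available, we record a dummy product, ranked last.

## 4. The Estimator Through Two Lenses

1. The first lens is convexity. Write the true context as $z=s+t$, where $s$ is our current estimate. If $s$ and the choice together predict the residual $t$, regression reveals a direction of improvement. If they do not, the residual does not matter.

   **Proposition 1.** *Let $z,s$ be integrable and, given $(z,s)$, let $y\sim p(z)$, where every $\log p_i$ is concave and Lipschitz. If $\mathbb E[z\mid s,y]=s$, then $p(s)=p(z)$ almost surely.*

   *Proof.* Jensen's inequality gives $\mathbb E\log p_y(z)\le\mathbb E\log p_y(s)$, that is, $\mathbb E\,\mathrm{KL}(p(z)\,\|\,p(s))\le0$. ∎

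   Most of our work goes into a robust version. It must allow changing availability, a constant number of bins per product, and regression errors that are small only relative to $t$.

2. The second lens is information. A choice can carry $\log m$ bits about the assortment. However, the catalogue can be split into two parts so that a slightly blurred context carries only $O(1)$ bits about each. As a result, each regression has only a constant number of significant directions. We can try all of them for $O(\log m)$ rounds in polynomial time.

## 5. Estimation and Theoretical Guarantees

Fix a large integer $N$, the resolution, and set
$$R=\lceil N\rho^{-N}\rceil,\qquad n_c=((2N)^r+1)^{R^{r+1}},\qquad L=(Rn_c)^{10}.$$
Constants $C,c$ depend only on $(r,B,\rho)$, while $C_N,c_N$ may also depend on $N$. The symbols $o(1)$, $o_P(1)$ and $O_P(1)$ refer to $N\to\infty$, uniformly in $m$, the instance and the current estimate.

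**Contexts.** We set aside a constant-size set $T$ of products. Put $w=a_T$ and $x=(a_l-\mu_l)_{l\notin T}$, and restrict $V$ to the rows outside $T$. An estimate $\hat V$ is *admissible* if its rows have norm at most $\sqrt r\beta$. With independent standard Gaussian vectors $\xi,\xi'$, define
$$z=V^\top x+\xi/L,\qquad s=\hat V^\top x+\xi'/L,\qquad t=z-s,$$
$$\Delta=V-\hat V,\qquad Q=I+\Delta^\top\Delta .$$
The algorithm can compute $s$ up to a fixed translation, which affects nothing below.

**Rivals.** The *label* of a transaction is $Y=(w,y)$. The *rivals* $J_Y$ of a label are the $L$ products $l\notin T$ for which $a_l$ has the largest absolute empirical covariance with the indicator of that label.

**Cells.** For each label, take the first $R$ values of $s$ observed with it in a batch. For every $r+1$ of these reference points $s_0,\dots,s_r$, cut
$$\Big\{s_0+\sum_k\theta_k(s_k-s_0):|\theta_k|\le1\Big\}$$
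into $(2N)^r$ boxes of side $1/N$ in $\theta$, and treat its exterior as one more part. The label's *cells* are the common refinement of these partitions, so there are at most $n_c$. A label seen fewer than $R$ times gets one cell.

**Signatures.** The *signature* $S_i$ lists $w$, $i$, the cell of label $(w,i)$ containing $s$, and the availability of that label's rivals. There are at most $C_Nm$ signatures in all. The seminorm
$$\Psi(g)=\mathbb E\,\big|\mathbb E[g\cdot x\mid S_y]\big|$$
measures how well the chosen product's signature predicts the direction $g$. It satisfies $\Psi(g)\le|g|$.

> **Algorithm 1.** "Guess" means branch over all possibilities.
>
> 1. Guess $T$ and an approximation $\tilde Q$ of $I+V^\top V$. Set $\hat V=0$.
> 2. Estimate $\mu$ and the rivals from $C_Nm\log m$ transactions.
> 3. Repeat for $C_N\log m$ rounds, using a fresh batch of $C_Nm$ transactions in each of (a)–(c). All branches share the batches.
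>    - (a) Build the cells.
>    - (b) Record the *histogram predictor*, which estimates each $\mathbb P(y=i\mid S_i)$ by its empirical frequency.
>    - (c) Compute the subspace $\mathcal W$ of Proposition 2.
>    - (d) Guess one of the updates of Proposition 3, or no update.
> 4. Select one recorded predictor using held-out data.

**Theorem 1 (Efficient Learning of Strong Halos).** *Fix $r,B,\rho$ and $\varepsilon>0$. There are $N$ and $C_*$ such that the following holds for every $m\ge2$, every $H\in\mathcal H(r,B)$ and every $\rho$-independent assortment distribution. Algorithm 1 uses $C_*m\log m$ transactions and $m^{C_*}$ real arithmetic operations. With probability at least $1-C_*/m$, it returns an efficiently evaluable choice function with $\mathrm{err}(\hat p)\le\varepsilon$.*

The proof rests on three propositions. In them, $\hat V$ is admissible, $T$ is the set from Lemma 2, and the rivals satisfy Lemma 3.

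**Proposition 2 (Few Directions).** *From $C_Nm$ transactions, one can compute in polynomial time a subspace $\mathcal W$ of dimension at most $C_N$ that contains the columns of $\hat V$ and, with probability at least $0.9$, satisfies*
$$\Psi(g)\le|g|/N\quad\text{for all }g\perp\mathcal W.\tag{1}$$

Call a round *stalled* if $|P_{\mathcal W}\Delta\ell|\le N^{-1}\sqrt{\ell^\top Q\ell}$ for all $\ell\in\mathbb R^r$. Call $\tilde Q$ *accurate* if $e^{-\tau}Q\preceq\tilde Q\preceq e^\tau Q$, for a small constant $\tau=c_N$.

**Proposition 3 (Progress).** *From $(\hat V,\tilde Q,\mathcal W)$, one can list $C_N$ pairs $(\hat V',\tilde Q')$ with $\hat V'$ admissible. If $\tilde Q$ is accurate and the round is not stalled, some pair has $\tilde Q'$ accurate and $\det Q'\le(1-c_N)\det Q$.*

**Proposition 4 (Stalling Implies Accuracy).** *With probability $1-o(1)$, the cells have the following property. If (1) holds and the round is stalled, then*
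$$\sum_i\mathbb E\,\big|p^*(a)_i-\mathbb P(y=i\mid S_i)\big|=o(1).$$

*Proof sketch for Theorem 1.* The determinant of $Q$ starts at $m^{O(r)}$ and never falls below $1$. On the branch that always makes progress, only $O(\log m)$ rounds are therefore not stalled. A stalled round records a good predictor. The full proofs are in Appendix A.

Theorem 1 fixes the rank and assumes independence. Our second result shows that the $O(rm\log m)$ bound cannot be made algorithmic with both restrictions removed. It uses the decisional sparse noisy-parity assumption, at the parameters of Applebaum et al. (2010).

**Assumption 1.** Draw a uniform key $k\in\mathbb F_2^q$ and $\lfloor q^{1.4}\rfloor$ uniform triples $(u,v,w)$ of distinct indices. Give each triple the bit $k_u+k_v+k_w$, flipped independently with probability $q^{-0.2}$. Given the triples, polynomial-size circuits distinguish these bits from uniform bits with advantage $o(1/\log^2q)$ as $q\to\infty$.

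**Theorem 2 (Hardness under the Pairwise Condition).** *Suppose Assumption 1 holds. Fix $\rho<1/2$, $\delta>0$, and a polynomial-time learner that uses at most $m^{7/6-\delta}$ transactions and outputs any efficiently evaluable choice function. For infinitely many $m$, there are $H\in\mathcal H(O(\log^2m),1)$ and a $\rho$-pairwise distribution on which $\mathbb E\,\mathrm{err}(\hat p)\ge0.4$.*

*Proof sketch.* The assortment encodes a sequence of double-or-nothing bets, and a product's utility equals the winnings. Betting stops at the first win, so the winnings equal a prescribed sign. Noisy parities hide which bets were placed.

## 6. Conclusion

For fixed rank and independent offers, a linear attention head can be learned efficiently from nearly linear data, even when bounded halo effects add up to very large utilities. The constants in Theorem 1, including the exponent of the running time, are enormous, so the algorithm is not practical as it stands. We do not know whether polynomial dependence on $r$ and $1/\varepsilon$ is possible. Theorem 2 uses growing rank, so the case of fixed rank under the pairwise condition also remains open.

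## Broader Impact

This work is mathematical and uses no customer data. It suggests that how a retailer varies its assortments can affect the computational cost of learning from them.

## A. Proofs

We may assume $m\ge C_N$. An inequality between measures is meant to hold on every measurable set.

### A.1 Two Facts about Independent Offers

**Lemma 1.** *Let $\zeta=\sum_lx_l\nu_l+\xi$, where $\nu_l\in\mathbb R^d$, $|\nu_l|\le A$, and $\xi$ is an independent standard Gaussian. Put $\Lambda=I+\sum_l\nu_l\nu_l^\top$. For a constant $C=C(d,A,\rho)$:*

1. *The law of $\zeta$ is at most $C\cdot\mathcal N(0,C\Lambda)$.*
2. *The coordinates split into two sets $I_1,I_2$ such that each $x_{I_k}$ has mutual information at most $C$ with $\zeta$.*

*Proof.* Assume $A\ge1$, and let $\tilde\nu_l=(\Lambda+4dA^2I)^{-1/2}\nu_l$. For random signs,
$$\mathbb E\Big\|\sum_l\pm\tilde\nu_l\tilde\nu_l^\top\Big\|_F^2=\sum_l|\tilde\nu_l|^4\le\tfrac14 .$$
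Split the coordinates by signs that achieve this bound. Then $\Lambda_k:=I+\sum_{l\in I_k}\nu_l\nu_l^\top\succeq c\Lambda$ for $k=1,2$. Write $\zeta=\zeta_1+\zeta_2$ accordingly, giving each independent summand half the Gaussian variance.

Let
$$h(\omega)^2=\sum_{l\in I_k}\mathrm{dist}(\omega\cdot\nu_l,2\pi\mathbb Z)^2 .$$
The characteristic function of $\zeta_k$ has modulus at most $\exp(-|\omega|^2/4-c\,h(\omega)^2)$. Tile $\mathbb R^d$ by cubes of diameter $1/A$. If $\omega_0$ minimizes $h$ on a cube, the triangle inequality gives, on that cube,
$$4h(\omega)^2\ge h(\omega-\omega_0)^2=\sum_{l\in I_k}((\omega-\omega_0)\cdot\nu_l)^2 .$$
So $e^{-ch^2}$ has integral at most $C(\det\Lambda_k)^{-1/2}$ over each cube. Summing against the Gaussian factor and inverting, $\zeta_k$ has density at most $C(\det\Lambda)^{-1/2}$.

If $\zeta_1+\zeta_2=u$, then $|\Lambda^{-1/2}\zeta_k|\ge|\Lambda^{-1/2}u|/2$ for some $k$. The sub-Gaussian tail of that summand and the density bound for the other prove part 1.

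For part 2, the differential entropy of $\zeta$ is at most $\frac12\log\det\Lambda+C$. Given $x_{I_k}$, it is at least $\frac12\log\det\Lambda-C$, by the density bound for the other summand. ∎

Next we separate a product's availability from its effect on the context. For a set $X$ disjoint from $T$ and a vector $b\in\{0,1\}^m$, define
$$p_i(z,b)\ \propto\ \mathbf 1\{i\notin X\}\,b_i\exp(\alpha_i(b_T)+u_i\cdot z).$$
The intercepts absorb the means and the effects of $T$, so that $p^*(a)=p(V^\top x,a)$ when $X=\emptyset$.

In the *ideal model*, $b_T=w$, the other coordinates of $b$ are fresh independent copies of those of $a$, and $y\sim p(z,b)$. Thus $b$ is independent of $(z,s)$. Rankings omit $X$ and the absent members of $T$. They depend only on $(z,w)$ and the Gumbel noise.

**Lemma 2.** *There is a set $T$ of size at most $C_N$ with the following property. For every admissible $\hat V$, there are a set $X$, empty if $\hat V=0$, and a set $\mathcal Z$ with $\mathbb P((z,s)\notin\mathcal Z)\le\rho^L/L$, such that:*

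1. *$\mathbb E\|p^*(a)-p(z,a)\|_1\le C/L$.*
2. *Given $(z,s)\in\mathcal Z$, every pattern of $a$ on at most $2L$ coordinates outside $T\cup X$ has its unconditional probability, up to a factor $1\pm1/L$.*
3. *For any sets $J'_Y$ of at most $L$ coordinates outside $T\cup X$, the real law of $(z,s,Y,a_{J'_Y})$ is within $C/L$ in total variation of the ideal law of $(z,s,Y,b_{J'_Y})$.*

*Proof.* We will choose $\delta$ small and then $M$ large, depending on $L$. Group products into at most $n_\delta$ *blocks*, according to which cube of diameter $\delta$ in a fixed grid contains $(v_l,\hat v_l,\mu_l)$.

Put into $T$ every product chosen with probability above $1/(Ln_\delta M)$. Among the remaining products, also put into $T$ the blocks for $\hat V=0$ that have fewer than $M$ members. For general $\hat V$, let $X$ be the union of the blocks outside $T$ with fewer than $M$ members. Then $\mathbb P(y\in X)\le1/L$. Together with the Lipschitz property, this proves part 1.

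For part 2, fix $(z,s)$ and distinct $l_1,\dots,l_k\notin T\cup X$, with $k\le2L$. Draw each $l'_j$ independently and uniformly from the block of $l_j$. All $2k$ indices are distinct except with probability $16L^2/M$.

The posterior weight of $x$ is proportional to $\mathbb P(x)\exp(-(|\xi|^2+|\xi'|^2)/2)$, where $\xi,\xi'$ are determined by $x$ and $(z,s)$. Swapping each $a_{l_j}$ with $a_{l'_j}$ changes its logarithm by at most $C_N\delta(1+|\xi|+|\xi'|)$. On the other hand, given $a$, the bits $a_{l'_j}$ are independent, and their means are block averages of $a$.

Let $\Gamma$ be the largest deviation of such an average from its mean, so $\mathbb E\Gamma\le n_\delta/\sqrt M$. The total variation between the conditional and unconditional laws of $(a_{l_j})_j$ is then at most
$$\mathbb E\big[C_N\delta(1+|\xi|+|\xi'|)+2L\Gamma\ \big|\ z,s\big]+32L^2/M .$$
This bound does not depend on the indices, and its mean can be made arbitrarily small. Each pattern has unconditional probability at least $\rho^{2L}$, so Markov's inequality proves part 2.

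For part 3, replace $p^*(a)$ by $p(z,a)$, and condition on $(z,s)\in\mathcal Z$, on $w$ and on the ranking. Specifying a winner of rank at most $L$ and a pattern on its set $J'_Y$ constrains at most $2L$ coordinates. These disjoint events have total ideal probability at least $1-(1-\rho)^L$. Apply part 2 to each. ∎

From now on, $J'_Y=J_Y\setminus X$. Let $p_i^N(z,b)$ be the probability that $i$ wins and has rank at most $N$. A fresh $b$ agrees with a given one on $N$ coordinates with probability at least $\rho^N$. Hence, in the ideal model,
$$\mathbb E\sum_i(p_i-p_i^N)\le(1-\rho)^N,\qquad p_i^N(z,b)\le\rho^{-N}\,\mathbb P(y=i\mid z,w).\tag{2}$$

### A.2 Rivals and Cells

**Lemma 3.** *With probability $1-O(1/m)$, Step 2 gives $|\hat\mu-\mu|\le1/(16N)$ and rivals with the following property. Take any admissible $\hat V$, any cells, and any $\phi(z,s)$ with $\mathbb E\phi^2\le1$. For a cell $\mathsf c$ of label $(w,i)$, put*
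$$F_{i,\mathsf c}=\mathbb E\big[p_i(z,b)\,\phi\,\mathbf 1\{s\in\mathsf c\}\ \big|\ b\big].$$
*Then*
$$\mathbb E\sum_{i,\mathsf c}\Big|F_{i,\mathsf c}-\mathbb E\big[F_{i,\mathsf c}\mid w,b_{J'_{(w,i)}}\big]\Big|=o(1).$$

*Proof.* Let $c_{Yl}$ be the absolute covariance between $a_l$ and the indicator of label $Y$, and let $\hat c_{Yl}$ be its estimate from $n$ transactions. Bernstein's inequality bounds all the errors simultaneously by
$$C\Big(\sqrt{\mathbb P(Y)\log m/n}+\log m/n\Big).$$
There are at most $C_Nm$ labels. For a large enough $n=C_Nm\log m$, we get $\sum_Y\max_l|\hat c_{Yl}-c_{Yl}|\le1/L$. Hoeffding's inequality gives the bound on $\hat\mu$.

In the ideal model, for $l\notin T\cup X$, let $\pi_{Yl}$ be the probability that the label is $Y$ and $l$ is ranked at or above the winner. Conditioning on the ranking shows that the ideal absolute covariance $c^\circ_{Yl}$ lies in $[\rho\pi_{Yl},\pi_{Yl}]$. Also $\sum_{Y,l}\pi_{Yl}\le1/\rho$, which bounds the winner's expected rank. Lemma 2(3), applied with singleton sets, gives
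$$\sum_Y\max_{l\notin T\cup X}|c_{Yl}-c^\circ_{Yl}|\le C/L .$$

First take $\hat V=0$, so that $X=\emptyset$. The $(L+1)$-st largest $c^\circ_{Yl}$ is at most $\sum_l\pi_{Yl}/L$. Order statistics are $1$-Lipschitz in the maximum norm, so $\sum_Y\max_{l\notin T\cup J_Y}c_{Yl}\le C/L$. This statement does not involve $\hat V$. For every admissible $\hat V$, it therefore gives
$$\sum_Y\max_{l\notin T\cup X\cup J_Y}\pi_{Yl}\le C/L.\tag{3}$$

Now truncate $\phi$ at $\pm N$ and replace $p_i$ by $p_i^N$. By (2), this costs $o(1)$. With $Y=(w,i)$, flipping $b_l$ then changes $F_{i,\mathsf c}$ by at most $N\rho^{-N}\pi_{Yl}/\mathbb P(w)$. By the Efron–Stein inequality, Cauchy–Schwarz and (3), the remaining sum is at most
$$n_cN\rho^{-N}\sum_Y\Big(\sum_{l\notin T\cup X\cup J_Y}\pi_{Yl}^2\Big)^{1/2}\le\frac{Cn_cR}{\sqrt L}=o(1).\qquad∎$$

**Lemma 4.** *Fix an admissible $\hat V$ and convex sets $A_{i,b}\subset\mathbb R^r$. With probability $1-o(1)$ over the cells, the following event has ideal probability $1-o(1)$: either $s\notin A_{y,b}$, or the cell of label $Y$ containing $s$ lies in $s+\frac rN(A_{y,b}-A_{y,b})$.*

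*Proof.* In a batch of size $n$, labels seen fewer than $R$ times have expected total probability at most $R\cdot\#\{\text{labels}\}/n$. We make this $o(1)$.

Fix a label and a convex set $A$. Draw $s$ and $R$ reference points independently from the real law of $s$ given that label. They are almost surely in general position. Among those lying in $A$, mark the vertices of a maximum-volume simplex, breaking ties at random. If there are at most $r+1$ such points, mark them all.

By symmetry, $s$ is marked with probability at most $(r+1)/R$. If $s\in A$ is unmarked, its barycentric coordinates in the simplex lie in $[-1,1]$, since otherwise it could replace a vertex and increase the volume. Its box then lies in $s+\frac rN(A-A)$.

It remains to let $A$ depend on $b$. By (2), we may replace $p_i(z,b)$ by $\rho^{-N}\mathbb P(y=i\mid z,w)$ at a cost of $(1-\rho)^N$. After averaging over $b$, we are integrating a $[0,1]$-valued function of $(Y,s)$, so Lemma 2(3) applies. The expected failure probability is at most
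$$o(1)+\rho^{-N}\big((r+1)/R+C/L\big)=o(1).$$
Markov's inequality finishes the proof. ∎

### A.3 Proof of Proposition 2

First suppose that $g_1,\dots,g_K$ are orthonormal and $\Psi(g_k)\ge1/(8N)$ for each $k$. We claim that $K\le C_N$.

We can write $\sum_k\Psi(g_k)=\mathbb E[F(S_y)\cdot x]$, where each value of $F$ has the form $\sum_k\pm g_k$. By Lemma 2(1)–(2), the real choice can be coupled to lie among the first $L$ products of the ranking, except with probability $C/L$. Outside that event, $S_y$ equals a variable $S'$ determined by $z$, $w$, the Gumbel noise, and an index with at most $Ln_c2^L$ values. By Cauchy–Schwarz, replacing $S_y$ by $S'$ costs at most $CK/\sqrt L$.

Apply Lemma 1(2) to the vectors $Lv_l$. Each part $x_{I_k}$ has mutual information at most $C_N$ with $z$, and hence with $S'$. For fixed $f$, Hoeffding's lemma gives $\mathbb Ee^{f\cdot x}\le e^{|f|^2/8}$. The Donsker–Varadhan inequality, applied to each part, yields $\mathbb E[F(S')\cdot x]\le C_N\sqrt K$. Thus
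$$K/(8N)\le C_N\sqrt K+CK/\sqrt L,$$
which proves the claim.

For a sign function $f$ on signatures, let $\hat M(f)$ be the empirical mean of $f(S_y)x$, computed with $\hat\mu$ in place of $\mu$. Take a union bound over the $2^{C_Nm}$ functions and a net of the unit sphere. With $C_Nm$ samples, sub-Gaussian concentration gives, with probability at least $0.95$,
$$\max_f\big|\hat M(f)-\mathbb E[f(S_y)x]\big|\le1/(8N).$$

Start with $\mathcal W$ equal to the column space of $\hat V$. A positive semidefinite quadratic form can be maximized over signs in randomized polynomial time, to within any factor below $2/\pi$ (Nesterov, 1998). So we can maximize $|P_{\mathcal W^\perp}\hat M(f)|$ to within a factor $2$, with negligible failure probability. If the vector found has norm at least $1/(4N)$, add its direction to $\mathcal W$ and repeat.

The added directions are orthonormal and have $\Psi\ge1/(8N)$. The process therefore stops within $C_N$ steps, and we enforce this cap in all cases. At termination, every unit $g\perp\mathcal W$ has $\Psi(g)\le1/(2N)+1/(8N)$. ∎

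### A.4 Proof of Proposition 3

Let $o_j,q_j$ be the orthonormal eigenvectors and eigenvalues of $\tilde Q$, and let $K=C_N$ bound $\dim\mathcal W$. Put $\eta=1/(2N\sqrt{rK})$ and $\theta=1/(8\sqrt r)$.

An update chooses an index $k$ and a signed member $h$ of an orthonormal basis of $\mathcal W$. It adds $\eta\sqrt{q_k}\,h$ to the column $\hat Vo_k$, then clips the entries of all columns $\hat Vo_j$ to $[-\beta,\beta]$. Call the result $\hat V''$, and set $\hat V'=(1-\theta)\hat V+\theta\hat V''$. This is admissible.

If the round is not stalled, $P_{\mathcal W}\Delta\tilde Q^{-1/2}$ has operator norm above $1/(2N)$. So some choice has $h\cdot\Delta o_k\ge\eta\sqrt{q_k}$. Clipping increases no column's error, because $Vo_j$ has entries in $[-\beta,\beta]$. By convexity,
$$o_j^\top Q'o_j\le o_j^\top Qo_j-\theta\eta^2q_k\mathbf 1\{j=k\}.$$
Hadamard's inequality gives
$$\det Q'\le(1-\theta\eta^2e^{-\tau})\,e^{2r\tau}\det Q\le(1-c_N)\det Q$$
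for small $\tau$.

Moreover, $|(\hat V''-\hat V)o_j|\le2|\Delta o_j|$. Hence $|(\hat V'-\hat V)\ell|\le\frac12\sqrt{\ell^\top Q\ell}$ for all $\ell$, and so $Q/4\preceq Q'\preceq4Q$. An accurate $\tilde Q'$ is therefore among the matrices $\tilde Q^{1/2}A\tilde Q^{1/2}$, where $A$ ranges over a constant-size net of $\{I/8\preceq A\preceq8I\}$. ∎

### A.5 Proof of Proposition 4

Steps 1–5 take place in the ideal model. Let $\mathcal G$ be generated by $b$, $y$ and the cell of label $Y$ containing $s$. A bar denotes conditional expectation given $\mathcal G$. Put $\mathcal Q=Q^{1/2}\mathbb B$, so that $\mathbb B\subset\mathcal Q$ and $t\in O_P(1)\mathcal Q$. Let $e,e'$ be uniform on $\mathbb B$, independent of each other and of everything else. We often omit $b$ from the notation.

**Step 1: consequences of stalling.** Stalling and (1) give $\Psi(\Delta\ell)\le\frac2N\sqrt{\ell^\top Q\ell}$. For each coordinate $\phi$ of $Q^{-1/2}t$, the real model therefore has $\mathbb E|\mathbb E[\phi\mid S_y]|=o(1)$.

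Dropping the rivals in $X$ from the signature cannot increase this quantity. Since $\mathbb E\phi^2\le1$, Lemma 2(3) transfers the bound to the ideal model. Lemma 3 then lets us condition on all of $b$. Hence
$$\bar t\in o_P(1)\,\mathcal Q.\tag{4}$$

Since $\mathcal W$ contains the columns of $\hat V$, stalling also makes $I+[\hat V,\Delta]^\top[\hat V,\Delta]$ comparable, within a factor $2$, to $\mathrm{diag}(I+\hat V^\top\hat V,\,Q)$.

The uniform law on a ball is at most a constant times the standard Gaussian. The extra noise of size $1/L$ only changes the constants in Lemma 1(1). So there are centered Gaussian laws $\gamma,\gamma_1$ with
$$\mathrm{Law}(z+e)\le C\gamma,\qquad \mathrm{Law}(s+e,\,t+e')\le C\,\gamma_1\otimes\frac{\mathrm{vol}}{\mathrm{vol}(\mathcal Q)}.\tag{5}$$
Here $\gamma=\mathcal N(0,C(I+V^\top V))$. Write $|\cdot|_\gamma$ for its Mahalanobis norm, and note that $\mathbb E|z|_\gamma^2\le C$.

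**Step 2: the conditional mean lies well inside the winner's region.** Given $(i,b)$, let $f_i=p_i(\cdot,b)\gamma$, with mode $z_i$. Define
$$\psi_i=\log\frac{f_i(z_i)}{f_i},\qquad K_i=\{\psi_i\le1\},\qquad D_i=K_i-K_i+\mathbb B,\qquad h_i=\frac{f_i(z_i)}{\gamma(0)}.$$
The function $\psi_i$ is convex and at least $\frac12|\cdot-z_i|_\gamma^2$. We claim that, for some $\lambda=O_P(1)$,
$$z\in z_y+\lambda D_y,\qquad \big|\log(p_y/h_y)\big|\le\lambda\ \text{ on }\ \{z\}\cup(\bar z+D_y/\lambda).\tag{6}$$

First let $Z$ have density proportional to $f_i$. Since $\psi_i((u+z_i)/2)\le\psi_i(u)/2$, we have $\mathbb Ee^{\psi_i(Z)/2}\le2^r$.

The centroid $k_i$ of $K_i$ satisfies $k_i+(K_i-K_i)/(r+1)\subset K_i$. For $0<\theta<1$, convexity shows that $Z_\theta=(1-\theta)Z+\theta k_i$ has density at most $e^\theta(1-\theta)^{-r}$ times that of $Z$. Their total variation distance is thus at most $(r+1)\theta$. Also,
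$$\psi_i\le\psi_i(Z)+1\quad\text{on }Z_\theta+\tfrac{\theta}{r+1}(K_i-K_i).$$
Call $u$ *$\lambda$-deep* if $\psi_i\le\lambda$ on $u+(K_i-K_i)/\lambda$. We have shown that $Z$ is $O_P(1)$-deep.

By (5) and the Lipschitz property, the joint law of $(y,z+e)$ given $b$ has density at most $Cf_i$. Since $\sum_i\int f_i=1$, the point $z+e$ is $O_P(1)$-deep for $y$, and $\mathbb E\psi_y(z+e)\le C$. Convexity gives $\{\psi_i\le\lambda\}\subset z_i+\lambda(K_i-z_i)$ for $\lambda\ge1$. This proves the first part of (6).

By Markov's inequality, for large $\lambda$, all but a small mass of the atoms of $\mathcal G$ have two properties:

- The event $A=\{z+e\text{ is }\lambda\text{-deep}\}$ has conditional probability at least $1/2$.
- $\mathbb E[\psi_y(z+e)\mid\mathcal G]\le\lambda$.

On such an atom, for $v\in(K_y-K_y)/(2\lambda)$, Jensen's inequality gives
$$\psi_y(\bar z+v)\le\mathbb E\Big[\psi_y\Big(z+e+\frac{\mathbf 1_A\,v}{\mathbb P(A\mid\mathcal G)}\Big)\ \Big|\ \mathcal G\Big]\le2\lambda .$$
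So $\bar z$ is $O_P(1)$-deep.

Finally, $\log(p_i/h_i)=-\psi_i+\frac12|\cdot|_\gamma^2$, and $K_i-K_i$ has $\gamma$-radius at most $3$. Both $|z|_\gamma$ and $|\bar z|_\gamma$ are $O_P(1)$. The Lipschitz property covers the summand $\mathbb B$, and (6) follows.

**Step 3: the cells are small.** Apply Lemma 4 with $A_{i,b}=z_i+\sqrt N(D_i+\mathcal Q)$. These sets do not depend on the cells or on $\mathcal W$. The conclusion of that lemma is the only property we require of the cells.

By (6), $s=z-t$ lies in $A_{y,b}$ with probability $1-o(1)$. Since $\bar z=\bar s+\bar t$, (4) gives
$$\text{the cell containing }s\text{ lies in }\ \bar z+o_P(1)(D_y+\mathcal Q).\tag{7}$$

**Step 4: the winner's region is not much thinner than the residual.** We show that
$$\mathcal Q\subset O_P(1)\,D_y.\tag{8}$$

Fix $\lambda\ge1$ and $\kappa\in(0,1)$, and condition on $b$. Call $i$ *thin* if $\kappa\mathcal Q\not\subset D_i$. Put
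$$\mathsf v_i(\kappa)=\frac{\mathrm{vol}(D_i\cap\kappa\mathcal Q)}{\mathrm{vol}(\kappa\mathcal Q)} .$$
Let $d_1,\dots,d_r$ be the semi-axes of the inscribed John ellipsoid of $D_i$, in coordinates where $\mathcal Q$ is the unit ball. Up to constant factors, $\mathsf v_i(\kappa)$ equals $\prod_k\min(1,d_k/\kappa)$. A thin product has some $d_k<\kappa$, so
$$\mathsf v_i(1)\le C\kappa\,\mathsf v_i(\kappa).\tag{9}$$

For $u\in\mathbb R^r$, let $I(u)$ contain the products $i$ such that, for some $q\in\kappa\mathcal Q$, we have $p_i\ge e^{-\lambda-2}h_i$ on $u+q+D_i/(2\lambda)$. Integrating $\sum_ip_i=1$ over $u+2\kappa\mathcal Q$ gives
$$\sum_{i\in I(u)}h_i\,\mathsf v_i(\kappa)\le C_\lambda,\tag{10}$$
where $C_\lambda$ does not depend on $\kappa$.

Consider the event that (6) holds with this $\lambda$, that $t\in\lambda\mathcal Q$, and that $\bar z-s\in D_y/(2\lambda)+\kappa\mathcal Q$. On this event:

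- $y\in I(s+e)$, by the Lipschitz property;
- $p_y(z)\le e^\lambda h_y$;
- $t+e'$ lies in both $(\lambda+1)\mathcal Q$ and $z_y-(s+e)+(\lambda+2)D_y$.

The intersection of the last two sets has volume at most $C_\lambda\mathrm{vol}(D_y\cap\mathcal Q)$. By (5), (9) and (10), the probability that the event occurs with a thin winner is at most
$$C_\lambda\int\sum_{i\in I(u),\ i\text{ thin}}h_i\,\mathsf v_i(1)\ \gamma_1(du)\le C_\lambda\kappa .$$
Let $N\to\infty$, then $\kappa\to0$, then $\lambda\to\infty$. By (6) and (7), this proves (8).

**Step 5: Jensen's inequality.** By (7) and (8), the cell $\mathsf c$ containing $s$ lies in $\bar z+o_P(1)D_y$. By (6), the concave function $\log p_y$ varies by at most $2\lambda$ on the symmetric set $\bar z+D_y/\lambda$. Hence
$$\sup_{u\in\mathsf c}\big|\log p_y(u)-\log p_y(\bar z)\big|=o_P(1).\tag{11}$$
The left side is $\mathcal G$-measurable. Choose $\delta=o(1)$ so that it is at most $\delta$ on an event $G\in\mathcal G$ of probability at least $1-\delta$.

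Put $\varrho=p_y(s)/p_y(z)$, so that $\mathbb E\varrho=1$. Concavity gives $\mathbb E[\log\varrho\mid\mathcal G]\ge-\delta$ on $G$. Therefore
$$\mathbb E\big[(\varrho-1-\log\varrho)\mathbf 1_G\big]\le2\delta .$$
So $\varrho\to1$ in probability, and
$$\mathbb E\|p(s,b)-p(z,b)\|_1=2\,\mathbb E(1-\varrho)_+=o(1).$$

Let $\phi_i^0$ be the infimum of $p_i(\cdot,b)$ over the cell of label $(w,i)$ containing $s$. The last display and (11) give $\sum_i\mathbb E|p_i(z,b)-\phi_i^0|=o(1)$.

Let $\phi_i$ be the average of $\phi_i^0$ over the coordinates of $b$ outside $T\cup J'_{(w,i)}$. Conditional expectation contracts $L^1$, so Lemma 3 with $\phi=1$ yields
$$\sum_i\mathbb E|p_i(z,b)-\phi_i|\le3\sum_i\mathbb E|p_i(z,b)-\phi_i^0|+o(1)=o(1).\tag{12}$$
Also $\sum_i\phi_i^0\le1$ pointwise, which implies $\sum_i\phi_i\le\rho^{-L}$ pointwise.

**Step 6: return to the real model.** Evaluate $\phi_i$ at $a$ in place of $b$. It is then a function of $S_i$. The event $(z,s)\notin\mathcal Z$ contributes at most $2/L$ to $\sum_i\mathbb E|p_i(z,a)-\phi_i|$.

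Now fix $(z,s)\in\mathcal Z$ and $w$. Let $\theta_i$ be the probability that $i$ has rank at most $N$, so $\sum_i\theta_i\le N$. Sample $N^4$ rankings conditioned on that event. Let $\tilde p_i(b)$ be $\theta_i$ times the fraction in which $i$ is the first available product. For every $b$,
$$\sum_i\mathbb E\big|\tilde p_i(b)-p_i^N(z,b)\big|\le1/N,$$
where the expectation is over the sampled rankings.

The function $|\tilde p_i-\phi_i|$ depends on at most $N^5+L\le2L$ coordinates outside $T\cup X$. By Lemma 2(2), its real conditional mean is at most twice its ideal one. The same lemma bounds the real conditional mean of $\sum_i(p_i-p_i^N)$ by $2(1-\rho)^N$.

Combining these bounds with (12) and Lemma 2(1) gives $\sum_i\mathbb E|p^*(a)_i-\phi_i|=o(1)$. Replacing $\phi_i$ by $\mathbb E[p^*(a)_i\mid S_i]=\mathbb P(y=i\mid S_i)$ at most doubles this error. ∎

### A.6 Proof of Theorem 1

**The histogram.** Suppose a value of $S_i$ has probability $P$, and that $i$ is chosen with conditional probability $\phi$. With $n$ samples, the empirical frequency contributes expected error at most $\sqrt{2P\phi/n}+1/n$. Here an unseen signature gets frequency zero. The numbers $P\phi$ sum to $1$ over at most $C_Nm$ signatures, so a batch of size $C_Nm$ makes the total error at most $1/N$.

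To obtain a choice function, fix one draw of $\xi'$, set the entries of unavailable products to zero, and normalize. If all entries vanish, use the uniform distribution on the assortment. This at most doubles the expected error.

**A good branch.** Take the branch with $T$ from Lemma 2 and an accurate initial $\tilde Q$. A grid of polynomial size contains such a matrix. On this branch, make the update of Proposition 3 whenever the round is not stalled, and no update otherwise. Since $1\le\det Q\le(1+\beta^2m)^r$, at most $C_N\log m$ rounds are not stalled.

Condition on the event of Lemma 3. Given the past, a round has all three of the following properties with probability at least $1/2$:

- Its cells satisfy Proposition 4.
- Its subspace satisfies (1).
- Its predictor's error is at most ten times its expectation given the cells.

With a large enough multiple of $\log m$ rounds, a Chernoff bound shows that some stalled round has all three properties, except with probability $1/m$. For $N$ large, that round records a predictor with error at most $\varepsilon/6$.

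**Selection.** The search tree has $m^{C_N}$ nodes. For recorded predictors $f',f''$, let $A(a)=\{i:f'(a)_i>f''(a)_i\}$. Score a predictor $f$ by the largest absolute empirical mean, over all such pairs, of
$$\mathbf 1\{y\in A(a)\}-\sum_{i\in A(a)}f(a)_i .$$
Return a predictor with the lowest score.

By Hoeffding's inequality, $O(\log m)$ held-out transactions estimate all these means to within $\varepsilon/8$, except with probability $1/m$. The good predictor has score at most $\varepsilon/12+\varepsilon/8$. Testing on the pair formed by it and the returned predictor bounds their mean $\ell_1$ distance by $\varepsilon/3+\varepsilon/2$. The returned error is therefore at most $\varepsilon$. ∎

### A.7 Proof of Theorem 2

Notation here is local, and limits are as $q\to\infty$.

**Hidden bets.** Use $\lceil3\log_2q\rceil$ *copies*, each with $d=\lceil0.2\log_2q\rceil$ *levels*. All share the triples of Assumption 1, but each copy and level has an independent key and independent noise. Give each triple $e=(u,v,w)$ an independent uniform target $z_e\in\{\pm1\}$.

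Within a copy, process the levels $\ell=1,\dots,d$ in order. For each triple, at a level with key $k$:

1. Draw a uniform bit $c$, and define the coin $\chi_\ell=(-1)^{c+k_u+k_v}$.
2. Set $b_\ell=1$ if all earlier coins equal $-z_e$, and $b_\ell=0$ otherwise.
3. Publish $c$ and $c'=c+b_\ell+(\text{noisy parity of }e)$, modulo $2$.

The triples and targets are also published. The copy's *gain* on $e$ is
$$\sum_{\ell=1}^d2^{\ell-2}\Big[(-1)^{c+k_u+k_v}-(-1)^{c'+k_w}\Big],\tag{13}$$
where $c,c',k$ belong to level $\ell$. Without noise, this equals $\sum_\ell2^{\ell-1}b_\ell\chi_\ell$. That sum is $z_e$ unless every coin equals $-z_e$. So the gain is wrong with probability $O(q^{-0.2}\log q)$.

Split the triples into batches of size at most $q^{0.2}/\log^2q$, each with a common first index. After padding with empty batches, there is a fixed number $\Theta(q^{1.2}\log^2q)$ of them. Each copy is correct on an entire batch with probability at least $1/2$, independently of the other copies. With probability $1-o(1)$, every batch therefore has a correct copy. Fix one for each batch.

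**Pseudorandomness.** Replace the bits $c'$ by uniform bits, one copy and level at a time, from the highest level down. When a level is reached, no other published value depends on its key or noise. Its bets depend only on the targets and the lower levels, which a reduction can sample itself. Assumption 1 justifies each replacement.

There are $O(\log^2q)$ replacements. So the published data are indistinguishable, with advantage $o(1)$, from data in which the targets are independent of everything else.

**The model.** Each batch has two products, a *candidate* and a *decoy*, and a distinct binary code of length $O(\log q)$. Put $P=\lceil4q^{0.2}\rceil$. A triple switches on the following binary features.

- For each copy and level, it switches on one feature indexed by $(v,c)$ and one indexed by $(w,c')$. A candidate weights the features of its batch's correct copy as in (13), using its batch's $u$.
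- For each position, it switches on one feature recording that bit of its batch's code. This feature has weight $-P$ for the candidates and decoys whose codes disagree.
- It switches on a constant feature, with weight $-P$ for all products other than candidates and decoys.

All other weights are zero. There are $O(q\log^2q)$ features. Each copy and level contributes rank at most $2$, so the weight matrix has rank $O(\log^2q)$.

Represent each feature by two groups of $2KP$ products, for a large constant $K$. Their columns in $H$ are $+1/P$ and $-1/P$ times the feature's weights. Candidates and decoys have zero columns. Then $|H_{ij}|\le1$, the rank is $O(\log^2m)$, and $m=\Theta(q^{1.2}\log^2q)$.

To draw an assortment, pick a uniform triple $e$ from the list. For each feature, offer a random half of its second group. From its first group, offer a random subset of size $KP+P$ if the feature is on, and of size $KP$ otherwise. Offer the candidate and decoy of $e$'s batch, and offer every other candidate and decoy independently with probability $1/2$.

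All marginal and pairwise conditional offer probabilities are $\frac12\pm\frac1{2K}\pm o(1)$, so the distribution is $\rho$-pairwise for large $K$. The selected candidate has utility $z_e$, and its decoy has utility $0$. Every other product has utility at most $-2q^{0.2}$. Up to exponentially small error, transactions can thus be simulated from the published data alone.

**The reduction.** Run the learner on simulated transactions, draw a fresh assortment with triple $e$, and accept with probability
$$\Big|\hat p(a)_{\text{candidate}}-\frac1{1+\exp(-z_e)}\Big| .$$
On the true published data, the acceptance probability is at most $\frac12\mathbb E\,\mathrm{err}(\hat p)+o(1)$.

Since $m^{7/6-\delta}=o(q^{1.4})$, the learner has seen $e$ with probability $o(1)$. With independent targets, the acceptance probability is therefore at least $\frac12\tanh\frac12-o(1)$.

Indistinguishability gives $\mathbb E\,\mathrm{err}(\hat p)\ge\tanh\frac12-o(1)>0.4$ on average over the constructed instances, and hence for one of them. ∎
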